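\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[title]{appendix}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\Mul}{\mathsf{Mul}}
\newcommand{\Pow}{\mathsf{Pow}}
\newcommand{\Dig}{\mathsf{Dig}}
\newcommand{\Read}{\mathsf{Read}}

\title{On the Decidability of Integer Programs with Parametric Constraint Matrices}
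\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a linear program with constraint matrix $A+\lambda D$, minimizing and maximizing the optimal value over an interval of the scalar $\lambda$ both lead to NP-complete decision problems.
We prove that, with integer variables, both become equivalent to the halting problem, even for a fixed number of variables and constraints.
Integrality also separates the two problems.
For pure integer programs whose relaxation has recession directions only at rational values of $\lambda$, the minimum problem is decidable and the maximum problem is not.
One continuous variable makes the minimum problem undecidable as well, and an algorithm that allowed a recession direction at one irrational value would make Roth's theorem effective.
Finally, we show that the numbers arising as optimal values of the two problems are exactly the upper and the lower semicomputable reals.
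\end{abstract}

\section{Introduction}
An uncertain efficiency or yield typically multiplies many variables of a planning model, and some of these variables count indivisible units.
This leads to the parametric mixed-integer program
\begin{equation*}
\begin{aligned}
f(\lambda)\;=\;\inf_{\bx\in\R^n}\quad & \bc^\top\bx\\
\text{s.t.}\quad & (A+\lambda D)\bx\le\bb,\\
& \bx\ge\mathbf 0,\qquad x_j\in\Z\quad(j\in I),
\end{aligned}
\tag{$\mathcal P_I(\lambda)$}\label{prob}
\end{equation*}
with rational data and a scalar $\lambda$ in a rational interval $\Lambda=[\lambda_1,\lambda_2]$.
The best and worst cases of the model are the extrema of $f$ over $\Lambda$.

Boveroux, Carvalho, Lodi and Louveaux~\cite{BCLL} treat the continuous case $I=\emptyset$.
They prove that both extremal problems are NP-complete, although the maximum is much harder in their experiments.
They also note that some of their structural results survive integrality and others do not.
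As ways forward they propose valid bounds on the variables of their reformulation, and branching on $\lambda$ alone.

We ask whether any exact method exists when $I\neq\emptyset$.
The value function can then be very irregular. For example,
\[
f(\lambda)=\inf\{x_1 \mid x_2=\lambda x_1,\ x_1\ge1,\ \bx\in\Z^2\}
\]
is the denominator of $\lambda$ if $\lambda$ is rational, and $+\infty$ otherwise.
Still, the model has only one nonlinear unknown, and fixing it to a rational number leaves an ordinary mixed-integer linear program.

\subsection{Related work}
Our results touch three areas: parametric integer programming, arithmetic with an integer parameter, and undecidability in nonlinear optimization.

When the parameters appear only in the right-hand side, parametric integer programming is decidable, and polynomial in fixed dimension~\cite{Kannan,ES}.
Likewise, Sugishita and Carvalho~\cite{SC} show that bilevel integer linear programming is $\Sigma_2^p$-complete, and polynomial for a fixed total number of variables.
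For continuous programs with a parameter in the matrix, see~\cite{BCLL,Istace} and the references there.

A single \emph{integer} parameter in the matrix is also well understood.
The solutions eventually behave quasi-polynomially~\cite{CLS,CW,BGW}, and Mansutti and Starchak~\cite{MS} place the existence of a feasible parameter in NP.
With two integer parameters, counting solutions of a fixed quantified formula can be NP-hard~\cite{BGNW}.
For a \emph{fixed} algebraic $\lambda$, feasibility of~\ref{prob} is decidable by a theorem of Khachiyan and Porkolab~\cite{KP}.
Hieronymi, Nguyen and Pak~\cite{HNP} obtain undecidability for a fixed non-quadratic irrational multiplier, using several alternations of quantifiers.

Jeroslow~\cite{Jeroslow} deduced from the unsolvability of Hilbert's tenth problem~\cite{Mat} that integer programming with quadratic constraints is undecidable.
That argument multiplies many different pairs of variables, whereas every product in~\ref{prob} has the same factor $\lambda$.
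We too start from Hilbert's tenth problem.
Storing several integers in one real unknown is an idea of Richardson~\cite{Richardson}, who used the sine function, and multiplying by means of digits is Kronecker's substitution.
Our task is to carry out such a scheme with linear constraints.
Our positive results use branching on thin directions in the manner of Lenstra~\cite{Lenstra}, and reduced bases of polynomial modules~\cite{Forney}.

\subsection{Our contributions}
Section~\ref{sec:statement} defines the two problems.
In Section~\ref{sec:main} we prove that both are undecidable in fixed dimension and that both are recursively enumerable.
We then give an algorithm for the minimum problem on a class of pure integer programs on which the maximum problem is undecidable.
Section~\ref{sec:further} shows that extending this algorithm to all pure integer programs would make Roth's theorem effective.
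It also characterizes the possible optimal values and treats systems of equations.
Section~\ref{sec:conclusion} lists what remains open.
The published results that we use are stated in Appendix~\ref{app}.

\section{Problem statement}\label{sec:statement}
As in~\cite{BCLL}, we call $\inf_{\lambda\in\Lambda}f(\lambda)$ the min--min problem and $\sup_{\lambda\in\Lambda}f(\lambda)$ the max--min problem, and we set $f(\lambda)=+\infty$ if \ref{prob} is infeasible.
For $K\in\Q$, the decision versions ask whether
\begin{equation}
\exists\lambda\in\Lambda:\ \text{\ref{prob} has a feasible point with }\bc^\top\bx\le K,
\tag{D-min}\label{Dmin}
\end{equation}
\begin{equation}
\exists\lambda\in\Lambda:\ f(\lambda)\ge K.
\tag{D-max}\label{Dmax}
\end{equation}
If the objective involves only integer variables, \ref{Dmin} asks whether $f(\lambda)\le K$ for some $\lambda$.

\begin{definition}
An instance is \emph{pure} if all variables are integer.
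It is \emph{tame} if the cone $\{\bx\ge\mathbf0\mid (A+\lambda D)\bx\le\mathbf0\}$ equals $\{\mathbf0\}$ for every irrational $\lambda\in\Lambda$.
\end{definition}

\begin{remark}\label{rem:bounded}
If explicit bounds on the integer variables are known, both problems are first-order sentences over $\R$, hence decidable.
Such bounds can be computed on any compact interval on which the above cone is always trivial.
Indeed, an unbounded sequence of feasible points would yield, after normalization, a nonzero vector in one of these cones. So a bound exists, and quantifier elimination finds it.
\end{remark}

\subsection{Auxiliary reformulations}
A \emph{system} $S$ is a finite set of constraints $\alpha(\bx)+\lambda\beta(\bx)\le0$, where $\alpha$ and $\beta$ are rational affine functions.
Variables range over $\N=\{0,1,\dots\}$ unless stated otherwise.
A variable fixed to $1$ brings a system into the form~\ref{prob}.
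Let $\Pi(S)$ be the set of $\lambda\in[0,1]$ at which $S$ has a solution.

\begin{lemma}\label{lem:indicator}
Let $S_1,\dots,S_r$ be systems and $e\ge1$ an integer. Suppose that at each $\lambda\in(0,1]$ all entries of their solutions are at most $\lambda^{-e}$.
Then one can construct a tame program on $[0,1]$, by adding only integer variables, such that $f=0$ on $\bigcup_i\Pi(S_i)$ and $f=1$ elsewhere.
\end{lemma}

\begin{proof}
Give the systems disjoint variables.
Introduce binary switches $s_i$, and multiply the constant terms of all $\alpha$ and $\beta$ in $S_i$ by $s_i$.
For $s_i=1$ this leaves $S_i$ unchanged, and for $s_i=0$ the zero vector is a solution.
Minimizing $w\in\N$ subject to $w+\sum_is_i\ge1$ gives the required $f$.

Now add integer variables with $M_0=1$ and $\lambda M_{j+1}\le2M_j$ for $0\le j<e$, and bound all other variables by $M_e$.
For $\lambda>0$ the choice $M_j=\lceil1/\lambda\rceil^j$ is feasible, and for $\lambda=0$ the value $M_e$ is arbitrary. Hence $f$ does not change.
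The recession cone is now trivial for every $\lambda>0$.
\end{proof}

A \emph{quadratic condition} $\Phi(\ba,B)$ on $\ba\in\N^k$ and $B\in\N$ is a finite set of inequalities $g\le0$, where each $g$ is an integer linear combination of $1$, $B$, the $a_i$ and the products $a_ia_j$.
Let $H\subset\N$ be the halting set.
By Lemma~\ref{lem:mrdp} there are quadratic conditions $\Phi_N$, not involving $B$, such that
\begin{equation}\label{eq:H}
\Phi_N\text{ has a solution}\iff N\in H .
\end{equation}
They depend on $N$ only through the two inequalities $a_1\le N$ and $a_1\ge N$.

\section{Decidability}\label{sec:main}
The main result is the following.

\begin{theorem}\label{thm:main}
The problems \ref{Dmin} and \ref{Dmax} are many-one equivalent to the halting problem. Moreover:
\begin{enumerate}[label=(\roman*)]
\item \ref{Dmax} is undecidable for tame pure instances;
\item \ref{Dmin} is decidable for tame pure instances;
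\item \ref{Dmin} is undecidable for tame instances with one continuous variable.
\end{enumerate}
Statements (i) and (iii) hold even if $\Lambda=[0,1]$, $f$ takes only the values $0$ and $1$, and all data except two entries of $A$ are fixed.
\end{theorem}

Section~\ref{sec:code} builds the encoding used for undecidability in Sections~\ref{sec:min} and~\ref{sec:max}.
Section~\ref{sec:re} proves recursive enumerability, and Section~\ref{sec:dec} proves~(ii).

\subsection{Encoding integers in the parameter}\label{sec:code}
Fix $k$ and put $h=2k+2$.
For $\lambda>0$ write $T=1/\lambda$.
A constraint written with $T$ stands for the constraint obtained by multiplying it by $\lambda$.
We call $\lambda$ \emph{regular} if
\[
T=B+\frac1\omega,\qquad B\in\Z,\quad B\ge2,\quad \omega\in\R,\quad\omega>B^h .
\]
We then put $R=B^2$, so that $B^h=R^{k+1}$.
A regular parameter offers two operations. The integer part of $Tu$ multiplies small $u$ by $B$, and the fractional part locates the multiples of $\omega$.
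The unknowns of $\Phi$ will be the digits of $\omega$ in base $R$.

Define the systems
\begin{align*}
\Mul(u,v):&\quad 0\le Tu-v\le1,\\
\Pow:&\quad B_0=1,\qquad \Mul(B_j,B_{j+1})\quad(0\le j\le h).
\end{align*}
The choice $v=\lfloor Tu\rfloor$ always satisfies $\Mul(u,v)$, and $\Pow$ forces $\lambda>0$.
If $\lambda$ is regular and $0\le u\le B^h$, then
\begin{equation}\label{eq:mul}
\Mul(u,v)\iff v=Bu .
\end{equation}
For $u>0$ this holds because $0<u/\omega<1$, and for $u=0$ because $v\ge0$.
Thus $\Pow$ forces $B_j=B^j$ at a regular parameter.

For $\by=(y_0,\dots,y_{k+1})$, the system $\Dig(\by)$ is used together with $\Pow$. Each copy has its own auxiliary variables $V_i,V_i',V_i'',W$, and reads
\begin{align*}
&y_0\le B_1-1,\qquad V_0=y_0,\\
&y_i\le B_2-1,\quad \Mul(V_{i-1},V_i'),\quad\Mul(V_i',V_i''),\quad V_i=V_i''+y_i\quad(1\le i\le k+1),\\
&0\le TV_{k+1}-W\le T-B_1 .
\end{align*}
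At every $\lambda\in(0,1]$ we have $B_j\le T^j$ and, by induction, $V_i+1\le T^{2i+1}$.
So all these variables are at most $T^{h+2}$.

\begin{lemma}\label{lem:digits}
Let $\lambda$ be regular.
\begin{enumerate}[label=(\alph*)]
\item $\Dig(\by)$ is solvable if and only if $y_0<B$, $y_i<R$ for $i\ge1$, and $V=\sum_iy_iR^{k+1-i}$ lies in $[t\omega,t\omega+1]$ for some integer $t$. In that case $0\le t<B$, and $y_0=1$ implies $t=1$.
\item Suppose that $\Dig(1,a_1,\dots,a_k,r)$ is solvable, with all $a_i<B$ and $1\le r<B$.
Then every solution of $\Dig(\by)$ satisfies $y_i=y_0a_i$ for $1\le i\le k$, and there is a solution for each $y_0\in\{0,\dots,B-1\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Under the bounds on $\by$, induction and~\eqref{eq:mul} give $V_{i-1}<B^{2i-1}$, $V_i'=BV_{i-1}<B^h$ and $V_i=RV_{i-1}+y_i$.
Hence $V_{k+1}=V<B^{h+1}$.
With $t=W-BV$, the last constraint becomes $0\le V/\omega-t\le1/\omega$, that is, $t\omega\le V\le t\omega+1$.
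Since $0\le V<B\omega$ and $\omega>1$, we get $0\le t<B$.
If $y_0=1$, then $1<V<2\omega$, so $t=1$.

(b) Put $a_0=1$. By (a), $\omega=\sum_{i=0}^ka_iR^{k+1-i}+\rho$ with $\rho\in[r-1,r]\subseteq[0,B-1]$.
For $0\le t<B$, every integer in $[t\omega,t\omega+1]$ therefore equals
\[
\sum_{i=0}^k ta_iR^{k+1-i}+r',\qquad 0\le r'\le(B-1)^2+1<R .
\]
As $ta_i<R$, its digits in base $R$ are $(t,ta_1,\dots,ta_k,r')$.
The interval contains an integer, so both claims follow from (a).
\end{proof}

Let $\Read$ be the system
\begin{align*}
&\Pow,\qquad \Dig(1,\ba,r),\qquad 1\le r\le B_1-1,\\
&a_j\le B_1-1,\qquad \Dig(\by^{(j)}),\qquad y^{(j)}_0=a_j\qquad(1\le j\le k).
\end{align*}
At a regular parameter, its solutions satisfy $y^{(j)}_i=a_ia_j$.
Replacing $a_ia_j$ by $y^{(j)}_i$ and $B$ by $B_1$ turns a quadratic condition $\Phi$ into linear inequalities $\Phi^{\mathrm{lin}}$, which are equivalent to $\Phi$ on these solutions.

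For $\ba\in\N^k$ and an integer $B>\max(1,a_1,\dots,a_k)$, the \emph{code} of $(\ba,B)$ is the regular parameter with
\[
\omega=R^{k+1}+\sum_{i=1}^ka_iR^{k+1-i}+\tfrac12 .
\]
It is rational. Summing a geometric series gives
\begin{equation}\label{eq:omega}
B^h+\tfrac12\le\omega<\Bigl(1+\frac1{B+1}\Bigr)B^h\le\tfrac43B^h .
\end{equation}
By Lemma~\ref{lem:digits}, at this parameter $\Dig(1,\ba',r')$ is solvable exactly for $(\ba',r')=(\ba,1)$, and $\Read$ is solvable.

\begin{definition}
A set $X\subseteq[0,1]$ \emph{represents} $\Phi$ if
\begin{itemize}
\item $X$ contains the code of every solution $(\ba,B)$ of $\Phi$ with $B>\max(1,a_1,\dots,a_k)$;
\item every $\lambda\in X$ is regular, and $\Read$ has a solution at $\lambda$ for which $\Phi(\ba,B)$ holds.
\end{itemize}
\end{definition}

By~\eqref{eq:H}, a set that represents $\Phi_N$ is nonempty if and only if $N\in H$.
What remains is to force regularity. The two problems do this in different ways.

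\subsection{Undecidability of the min--min problem}\label{sec:min}

\begin{proposition}\label{prop:min}
For every quadratic condition $\Phi$, one can construct a system $S$ with one continuous variable such that $\Pi(S)$ represents $\Phi$.
\end{proposition}

\begin{proof}
Let $S$ consist of $\Read$, $\Phi^{\mathrm{lin}}$, a continuous variable $z$, and
\begin{equation}\label{eq:z}
\begin{gathered}
z=\lambda,\qquad B_1\ge2,\\
TB_j-B_{j+1}\le z\quad(0\le j<h),\qquad TB_{h-1}-B_h\ge z/2 .
\end{gathered}
\end{equation}

Consider a solution, and put $B=B_1$ and $\theta=T-B\ge0$.
We show by induction that $B_{j+1}=B^{j+1}$ and $\theta B^j\le1/T$ for $0\le j<h$.
The case $j=0$ is part of~\eqref{eq:z}.
Note that $\theta B^{j-1}\le1/T$ implies $\theta B^j<1$, since either $\theta=0$ or $B<T$.
Assuming the claim for $j-1$, the number
\[
TB_j-B_{j+1}=(B^{j+1}-B_{j+1})+\theta B^j
\]
lies in $[0,1/T]\subset[0,1)$. So the integer in parentheses is zero, which proves the claim for $j$.
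In particular $\theta B^h<1$, and the last inequality in~\eqref{eq:z} gives $\theta>0$.
Hence $\lambda$ is regular, and $\Phi^{\mathrm{lin}}$ gives $\Phi(\ba,B)$.

Conversely, let $\lambda$ be the code of a solution of $\Phi$. Only~\eqref{eq:z} needs checking.
Here $TB_j-B_{j+1}=B^j/\omega$.
By~\eqref{eq:omega}, $TB^{h-1}=B^h+B^{h-1}/\omega\le\omega$, so $B^j/\omega\le z$ for $j<h$.
Also $B^{h-1}/\omega>3/(4B)>z/2$.
\end{proof}

\begin{theorem}\label{thm:min}
The halting problem reduces to \ref{Dmin} for tame instances with one continuous variable.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:min} to $\Phi_N$, then Lemma~\ref{lem:indicator} with $e=h+2$, and take $K=0$.
\end{proof}

\begin{corollary}
It is undecidable whether a system of linear inequalities with coefficients in $\Z[p,q]$ has an integer solution for some integers $p,q$.
\end{corollary}

\begin{proof}
Codes are rational. Substitute $\lambda=z=p/q$ in $S$, multiply by $q^2$, and require $1\le p\le q$.
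\end{proof}

Thus the decidability of existential Presburger arithmetic with one parameter~\cite{MS} does not extend to two.

\subsection{Undecidability of the max--min problem}\label{sec:max}
Here the lower level searches for a flaw in $\lambda$, and no continuous variable is needed.

\begin{proposition}\label{prop:max}
For every quadratic condition $\Phi$, one can construct finitely many systems $S_i'$ in integer variables such that $[0,1]\setminus\bigcup_i\Pi(S_i')$ represents $\Phi$.
\end{proposition}

\begin{proof}
Take one system for each alternative in the following list.
\begin{enumerate}[label=(R\arabic*)]
\item One of $\lambda\le0$, $\lambda\ge1/2$, $\lambda u=1$.
\item $\Pow$, $u+1\le B_h$, $\Mul(u,v)$, $\Mul(u+1,v')$ and $v'\ge v+B_1+1$.
\item $\Pow$ and $TB_h-B_{h+1}\le2/3$.
\item $\Pow$, $\Dig(1,\ba,r)$, and one of $r\le0$, $r\ge B_1$, $a_1\ge B_1,\dots,a_k\ge B_1$.
\item $\Read$, and $g\ge1$ for one inequality $g\le0$ of $\Phi^{\mathrm{lin}}$.
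\end{enumerate}

Let $\lambda$ be the code of a solution $(\ba,B)$ of $\Phi$.
Then $T>2$ is not an integer, which excludes (R1).
Equation~\eqref{eq:mul} excludes (R2), and~\eqref{eq:omega} excludes (R3).
In (R4) and (R5) the digits must be $(\ba,1)$, so these are unsolvable too.

Conversely, suppose that no system of the list is solvable at $\lambda$.
By (R1), $T=B+\theta$ with an integer $B\ge2$ and $0<\theta<1$.
Assume that $\theta B^h\ge1$.
Choose $B_{j+1}=\lfloor TB_j\rfloor$, so that $B_1=B$ and $B_h\ge B^h$, and let $u+1=\lceil1/\theta\rceil\le B^h$.
Then $\lfloor Tu\rfloor=Bu$ and $\lfloor T(u+1)\rfloor\ge Bu+B+1$, which solves (R2).
Hence $\theta B^h<1$, and $\lambda$ is regular.

By (R3), $\omega<\frac32B^h$.
So $\lceil\omega\rceil$ lies strictly between $B^h$ and $2B^h$, and its digits $(1,\ba,r)$ in base $R$ satisfy $\Dig$.
By (R4), they meet the hypotheses of Lemma~\ref{lem:digits}(b), so they extend to a solution of $\Read$.
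By (R5), this solution satisfies $\Phi$.
\end{proof}

\begin{theorem}\label{thm:max}
The halting problem reduces to \ref{Dmax} for tame pure instances.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:max} to $\Phi_N$. All variables of (R1)--(R5) are at most $T^{h+2}$, so Lemma~\ref{lem:indicator} applies. Take $K=1$.
\end{proof}

\noindent
\textbf{Observation:} In both reductions the optimal value is $0$ or $1$, so no algorithm approximates it with error below $1/2$.
By Remark~\ref{rem:bounded}, no algorithm can compute bounds on the integer variables that always preserve the optimal value.

\subsection{Recursive enumerability}\label{sec:re}

\begin{theorem}\label{thm:re}
The YES-instances of \ref{Dmin} and of \ref{Dmax} are recursively enumerable.
Every YES-instance of \ref{Dmax} has an algebraic witness $\lambda$.
\end{theorem}

For \ref{Dmax} this needs an argument, because the question combines an existential real quantifier with universal integer quantifiers.

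\begin{proof}
For \ref{Dmin}, enumerate the values of the integer variables and decide the remaining sentence over $\R$.

For \ref{Dmax}, let $n'=|I|$. Let $C(\lambda)\subseteq\R^{n'}$ be the projection onto the integer coordinates of
\[
\{\bx\in\R^n\mid \bx\ge\mathbf0,\ (A+\lambda D)\bx\le\bb,\ \bc^\top\bx<K\}.
\]
Then $f(\lambda)\ge K$ if and only if the convex set $C(\lambda)$ has no integer point.
For algebraic $\lambda$ this is decidable by Lemma~\ref{lem:dec}(b).
Algebraic numbers of degree above any given bound are dense, so the following claim finishes the proof.

\emph{Claim.} If $\lambda_0$ is transcendental and $C(\lambda_0)$ has no integer point, then there is $d$ such that $C(\lambda)$ has no integer point for any algebraic $\lambda$ of degree greater than $d$ that is sufficiently close to $\lambda_0$.

We prove it by induction on $n'$, for projections of arbitrary sets of strict and weak linear inequalities with coefficients in $\Q[\lambda]$.
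By quantifier elimination, a first-order property with rational coefficients that holds at $\lambda_0$ also holds near $\lambda_0$.
This settles the case $C(\lambda_0)=\emptyset$, which includes $n'=0$.

If $C(\lambda_0)$ has an interior point, Lemma~\ref{lem:flat} gives a nonzero integer vector $\mathbf w$ and an integer $M$ with $|\mathbf w^\top\bx|\le M$ on $C(\lambda_0)$. The same bound holds for $\lambda$ near $\lambda_0$.

Otherwise, $C(\lambda_0)$ lies in a hyperplane. By Fourier--Motzkin elimination, this hyperplane can be taken over $\Q(\lambda_0)$.
After clearing denominators, we have $\sum_{j=0}^{d}\lambda^jg_j(\bx)=0$ on $C(\lambda)$ for $\lambda$ near $\lambda_0$, where the $g_j$ are rational affine functions, not all constant.
If $\lambda$ has degree greater than $d$, every integer point of $C(\lambda)$ satisfies $g_j(\bx)=0$ for all $j$.

In both cases, the integer points of $C(\lambda)$ lie in finitely many fixed rational hyperplanes.
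The integer points of each hyperplane, if there are any, are parametrized affinely by $\Z^{n'-1}$.
The induction hypothesis applies to each of these slices.
\end{proof}

\subsection{A decidable case}\label{sec:dec}

\begin{theorem}\label{thm:dec}
\ref{Dmin} is decidable for tame pure instances.
\end{theorem}

The reduction of Section~\ref{sec:min} used the continuous variable to force a slack to be positive but of order $1/T$.
We show that, in a pure program, such a slack always reveals a rational direction on which one can branch.
When there is no such direction, the remaining obstacles are arithmetic.

\subsubsection{Reduction to large parameters}
In a tame instance, the parameters with a nontrivial recession cone form a semialgebraic set without irrational points.
This set is therefore a finite set of rationals, and it can be computed.
At each of its points $\lambda_0$ we solve an ordinary integer program, and Remark~\ref{rem:bounded} handles compact intervals that avoid these points.
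On each side of $\lambda_0$ we substitute $\lambda=\lambda_0\pm1/T$ and multiply by $T$.

A \emph{form} is an affine function of $\bx$ with coefficients in $\Q(T)$.
Its \emph{degree} is the largest degree in $T$ of a coefficient, where $\deg(a/b)=\deg a-\deg b$.
A form is \emph{polynomial} if its coefficients lie in $\Q[T]$, and \emph{$T$-free} if they lie in $\Q$.
A polynomial form of degree at most one is $T\alpha+\beta$ with $T$-free $\alpha$ and $\beta$. We call $\alpha$ its \emph{leading part}.

We count $\bx\ge\mathbf0$ and $\bc^\top\bx\le K$ among the constraints. It remains to solve the following \emph{tail problem}.
We are given polynomial forms $\sigma_l$ of degree at most one and a rational $T_0$, such that the inequalities defining
\[
P(T)=\{\bx\in\R^n\mid\sigma_l(T,\bx)\ge0\text{ for all }l\}
\]
have a trivial recession cone for all $T\ge T_0$.
We must decide whether $P(T)\cap\Z^n\ne\emptyset$ for some $T\ge T_0$.
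By Remark~\ref{rem:bounded}, we may increase $T_0$ by any computable amount.
For a fixed integer $\bx$, the feasible values of $T$ form a closed interval with rational or infinite endpoints. So it suffices to consider rational $T$.

Order $\Q(T)$ by the sign for large $T$, and let $P$ be the polyhedron that the $\sigma_l$ define over this field.
Increase $T_0$ beyond the real roots of all nonzero minors of the data.
If $P$ is empty, then so is every $P(T)$.
Otherwise $P$ is a polytope, whose vertices $\bx^1,\dots,\bx^M\in\Q(T)^n$ specialize to the vertices of $P(T)$. For a form $u$, put
\[
\nu(u)=\max_i\deg u(T,\bx^i)\in\Z\cup\{-\infty\}.
\]
Thus the maximum of $|u|$ on $P(T)$ has order $T^{\nu(u)}$.
Among the $\sigma_l$ that vanish on $P$, choose a maximal $\Q(T)$-linearly independent family $e_1,\dots,e_q$.
Write $\Q_\ell$ and $\Z_\ell$ for the $\ell$-adic numbers and integers, and consider three conditions.
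\begin{enumerate}[label=(O\arabic*)]
\item Some nonconstant $T$-free form $w$ has $\nu(w)\le0$.
\item Some rational linear combination of $e_1,\dots,e_q$ has leading part $1$.
\item For some prime $\ell$, the equations $e_1=\dots=e_q=0$ have no solution with $T\in\Q_\ell$ and $\bx\in\Z_\ell^n$.
\end{enumerate}

\subsubsection{A local-to-global principle}

\begin{proposition}\label{prop:local}
If $P\neq\emptyset$ and none of (O1), (O2), (O3) holds, then $P(T)$ contains an integer point for arbitrarily large rational $T$.
\end{proposition}

\begin{proof}
Since (O1) fails,
\begin{equation}\label{eq:star}
\text{a $T$-free form $w$ is constant if $\nu(w)\le0$, and zero if $\nu(w)<0$.}
\end{equation}
Let $\mathcal F\cong\Q[T]^{n+1}$ be the module of polynomial forms, and $\mathcal E$ the submodule of those that vanish on $P$.
Any $u\in\mathcal E$ equals $\sum_i\gamma_ie_i$ with $\gamma_i\in\Q(T)$.
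Removing the polynomial parts of the $\gamma_i$ leaves a polynomial form of degree at most $0$ in $\mathcal E$, which is zero by~\eqref{eq:star}.
So $e_1,\dots,e_q$ is a basis of $\mathcal E$.

\medskip\noindent
\emph{Step 1: every $u\in\mathcal F\setminus\mathcal E$ has $\nu(u)\ge0$, and is congruent modulo $\mathcal E$ to a form of degree at most $\nu(u)+1$.}

Let $\nu=\nu(u)$. For a small rational $c>0$, both forms $1\pm cT^{-\nu}u$ are nonnegative on $P$.
Farkas' lemma over the ordered field $\Q(T)$ gives
\begin{equation}\label{eq:farkas}
1\pm cT^{-\nu}u=\sum_l\mu_l^\pm\sigma_l+\sum_i\gamma_i^\pm e_i,\qquad\mu_l^\pm\ge0 .
\end{equation}
Here $\sigma_l$ runs over the constant $1$ and the constraints that do not vanish on $P$.
Adding the two identities gives
\begin{equation}\label{eq:two}
2=\sum_l\mu_l\sigma_l+\sum_i\gamma_ie_i,\qquad \mu_l=\mu_l^++\mu_l^-,\quad\gamma_i=\gamma_i^++\gamma_i^- .
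\end{equation}

Let $d$ be the largest degree of the $\mu_l$ and $\gamma_i$, and suppose that $d\ge1$.
Let $m_l\ge0$ and $g_i$ be the coefficients of $T^d$ in their expansions at infinity, and put $w=\sum_lm_l\sigma_l+\sum_ig_ie_i$.
The leading part of $w$ is the coefficient of $T^{d+1}$ in~\eqref{eq:two}, which is zero. So $w$ is $T$-free.
On $P$ we have $0\le\mu_l\sigma_l\le2$, hence $\nu(\sigma_l)\le-d$ whenever $m_l>0$.
Thus $\nu(w)<0$, and $w=0$ by~\eqref{eq:star}.
All $\sigma_l$ in the sum are positive at the average of the vertices, so all $m_l$ vanish.
Then all $g_i$ vanish too, contrary to the choice of $d$.

Hence $\deg\mu_l^+\le\deg\mu_l\le0$ for all $l$.
By~\eqref{eq:farkas}, $u$ is a form of degree at most $\nu+1$ plus a $\Q(T)$-combination of the $e_i$.
Removing the polynomial parts of the coefficients of this combination gives a polynomial form $u'\equiv u$ of degree at most $\max(\nu+1,0)$.
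If $\nu<0$, then $u'$ is $T$-free and therefore zero, whereas $u\notin\mathcal E$.
This proves Step~1.

\medskip\noindent
\emph{Step 2: coordinates adapted to $P$.}

The module $\mathcal F/\mathcal E$ is torsion-free, hence free.
By Step~1 we can choose a basis $u_0,\dots,u_r$ that minimizes $\sum_j\nu_j$, where $\nu_j=\nu(u_j)$.
Let $L_j\in\Q^M$ be the coefficient of $T^{\nu_j}$ in the vector $(u_j(T,\bx^i))_{i\le M}$.
The $L_j$ are linearly independent.
Otherwise, take a relation $\sum_jc_jL_j=0$, and among the indices with $c_j\neq0$ take $j^*$ with the largest $\nu_j$.
Replacing $u_{j^*}$ by $\sum_jc_jT^{\nu_{j^*}-\nu_j}u_j$ would give a basis with a smaller sum.

It follows that $\nu(\sum_j\pi_ju_j)=\max_j(\deg\pi_j+\nu_j)$ for all $\pi_j\in\Q[T]$.
So the constant $1$ is, modulo $\mathcal E$, a rational combination of the $u_j$ with $\nu_j=0$.
After a rational change of basis among these forms, we may assume
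\[
u_0=1,\qquad\nu_1=\dots=\nu_s=0,\qquad\nu_{s+1},\dots,\nu_r\ge1 .
\]
By Step~1, we may also assume that $u_1,\dots,u_s$ have degree at most one.
The forms $u_0,\dots,u_r,e_1,\dots,e_q$ are a basis of $\mathcal F$.

The leading parts of $u_1,\dots,u_s,e_1,\dots,e_q$ are linearly independent.
Indeed, a rational combination of these forms with leading part zero is constant by~\eqref{eq:star}, and is therefore the trivial combination.
We distinguish two cases.
\begin{itemize}
\item \emph{Case A:} no rational combination has leading part $1$. Let $\mathcal G$ be the list $u_1,\dots,u_s,e_1,\dots,e_q$.
\item \emph{Case B:} some rational combination has leading part $1$. Since (O2) fails, it involves some $u_j$, and we may take it as $u_1$. Then $u_1=T-\beta_1(\bx)$ with $\beta_1$ $T$-free. Let $\mathcal G$ be the same list without $u_1$.
\end{itemize}
In both cases, the leading parts of the forms in $\mathcal G$, together with $1$, are linearly independent. Hence their gradients with respect to $\bx$ are linearly independent.

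The map $\bx\mapsto(T^{-\nu_j}u_j(T,\bx))_{j=1}^r$ is an affine bijection from $\{e_1=\dots=e_q=0\}$ onto $\R^r$.
As $T\to\infty$, the images of the vertices of $P(T)$ converge.
Their limits affinely span $\R^r$, because $L_0=(1,\dots,1),L_1,\dots,L_r$ are independent.
So there are $\eta^*\in\R^r$ and $\varepsilon>0$ such that, for all large $T$, the conditions
\begin{equation}\label{eq:box}
e_i(T,\bx)=0\quad(1\le i\le q),\qquad|T^{-\nu_j}u_j(T,\bx)-\eta_j^*|\le\varepsilon\quad(1\le j\le r)
\end{equation}
imply $\bx\in P(T)$.

\medskip\noindent
\emph{Step 3: an integer solution of~\eqref{eq:box}.}

Since our forms are a basis of $\mathcal F$, the equations $e_i=0$ and $u_j=\eta_j$ $(1\le j\le r)$ have a unique solution $\bx=\Psi(T,\eta)$, and $\Psi$ is a polynomial map with rational coefficients.
For a prime $\ell$, let
\[
\Omega_\ell=\{(T,\eta)\in\Q_\ell^{1+r}\mid\Psi(T,\eta)\in\Z_\ell^n\}.
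\]
This set is open. It is nonempty because (O3) fails, and it contains $\Z_\ell^{1+r}$ for all $\ell$ outside a finite set $\Sigma$.
We need a rational point that lies in every $\Omega_\ell$ and meets the inequalities of~\eqref{eq:box}.

We use the Chinese remainder theorem in the following form.
Prescribe a ball $c_\ell+\ell^{\kappa_\ell}\Z_\ell$ at finitely many primes.
The rationals that lie in these balls, and in $\Z_\ell$ for all other primes, form a two-sided arithmetic progression with difference $\prod_\ell\ell^{\kappa_\ell}$.

For each $\ell\in\Sigma$, fix a product of balls contained in $\Omega_\ell$.
Fix also a prime $p\notin\Sigma$ such that the coefficients of $u_1,\dots,u_s,e_1,\dots,e_q$ are $p$-integral and the gradients found in Step~2 stay independent modulo $p$.
Let $\kappa\ge1$.
For $1\le j\le s$, require $\eta_j$ to lie in its ball for $\ell\in\Sigma$, in $p^{-\kappa}(1+p\Z_p)$, and in $\Z_\ell$ for all other primes.
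The difference of the resulting progression tends to $0$ as $\kappa$ grows.
We can therefore fix $\kappa$ and such rationals $\eta_1,\dots,\eta_s$ with $|\eta_j-\eta_j^*|\le\varepsilon$.

We claim that the equations $u_j=\eta_j$ $(1\le j\le s)$ and $e_i=0$ have a solution with $T\in\Q_p$ and $\bx\in\Z_p^n$.
In Case~A put $T=p^{-\kappa}$. In Case~B put $T=\eta_1+\beta_1(\bx)$, which solves $u_1=\eta_1$.
Either way, $p^\kappa T$ is a polynomial in $\bx$ over $\Z_p$ that is congruent to $1$ modulo $p$.
Each form $T\alpha+\beta$ of $\mathcal G$ must equal some $\eta_j$ or $0$.
After multiplication by $p^\kappa$, this equation has coefficients in $\Z_p$ and reduces modulo $p$ to $\alpha(\bx)=1$ or $\alpha(\bx)=0$.
The reduced system is affine with independent gradients. It has a nonsingular solution, which lifts to $\Z_p^n$ by Hensel's lemma. This proves the claim.

So for every prime $\ell$, the set of $(T,\eta_{s+1},\dots,\eta_r)$ that complete $\eta_1,\dots,\eta_s$ to a point of $\Omega_\ell$ is open and nonempty.
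For $\ell\notin\Sigma\cup\{p\}$ it contains $\Z_\ell^{1+r-s}$.
Hence there are arithmetic progressions for $T,\eta_{s+1},\dots,\eta_r$ on whose product $\Psi$ takes values in $\Z^n$.
Let $T$ tend to $+\infty$ in its progression. For $j>s$, choose $\eta_j$ in its progression at bounded distance from $\eta_j^*T^{\nu_j}$.
Since $\nu_j\ge1$ for $j>s$, the integer point $\Psi(T,\eta)$ eventually satisfies~\eqref{eq:box}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dec}]
We solve the tail problem by induction on $n$. The cases $n=0$ and $P=\emptyset$ are immediate.
Conditions (O1) and (O2) can be tested by linear algebra over $\Q$.

If (O1) holds, scale $w$ to have integer coefficients. It has a computable bound on $\bigcup_{T\ge T_0}P(T)$.
We branch on its value and parametrize the integer points of each hyperplane. This gives finitely many tail problems in $n-1$ variables.

If (O2) holds, every feasible point satisfies $T=\beta(\bx)$ for a $T$-free form $\beta$.
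A known positive multiple of $T$ is then an integer, and Lemma~\ref{lem:dec}(c) applies.

If neither holds, we run two enumerations in parallel.
One looks for a rational $T\ge T_0$ and an integer point of $P(T)$.
The other looks for a prime as in (O3), using Lemma~\ref{lem:dec}(d). Such a prime shows that the answer is NO.
By Proposition~\ref{prop:local}, one of the two enumerations stops.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorems~\ref{thm:min}, \ref{thm:max} and~\ref{thm:re} give the equivalence with the halting problem, as well as (i) and (iii). Theorem~\ref{thm:dec} is (ii).
In both reductions $f$ comes from Lemma~\ref{lem:indicator}, and $N$ enters only through the coefficients of switches in two inequalities.
\end{proof}

\section{Further consequences}\label{sec:further}

\subsection{A recession direction at an irrational parameter}
Let $\xi$ be a real algebraic irrational, and let $\mu>2$ and $C>0$.
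Roth's theorem~\cite{Roth} states that $|\xi-p/q|\le Cq^{-\mu}$ holds for only finitely many reduced fractions $p/q$.
To our knowledge, no algorithm is known that lists them for arbitrary $\xi$ and $\mu$.

\begin{theorem}\label{thm:roth}
Suppose that \ref{Dmin} is decidable for pure instances whose recession cone is nontrivial at only one parameter value.
Then there is an algorithm that, given $\xi$ and a rational $\mu>2$, lists all reduced fractions with $|\xi-p/q|\le q^{-\mu}$.
\end{theorem}

\begin{proof}
After an integer translation, $0<\xi<1$. Write $\mu=d/e$ with positive integers $d,e$, and let $G\in\Z[t]$ be the minimal polynomial of $\xi$.
Compute a rational interval $\Lambda\subseteq[0,1]$ with $\xi$ in its interior, and rationals $c_1,c_2>0$, such that $c_1|\lambda-\xi|\le|G(\lambda)|\le c_2|\lambda-\xi|$ on $\Lambda$.
Write $G^e=\sum_{j=0}^Jg_jt^j$ and $C=\sum_jj|g_j|$.
For $N\ge1$, consider the system in integer variables
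\begin{gather*}
x_0\ge N,\qquad x_{i+1}=\lambda x_i\quad(0\le i<d),\\
y_0=x_0,\qquad|y_{j+1}-\lambda y_j|\le1\quad(0\le j<J),\qquad\Bigl|\sum_jg_jy_j\Bigr|\le C+c_2^e .
\end{gather*}
A recession direction is determined by $x_0$ and satisfies $G(\lambda)^ex_0=0$. So the cone is trivial for $\lambda\ne\xi$.
The recursion for the $y_j$ gives $|y_j-\lambda^jx_0|\le j$, and hence $|\sum_jg_jy_j-G(\lambda)^ex_0|\le C$.

If $p/q\in\Lambda$ satisfies $|\xi-p/q|\le q^{-\mu}$ and $q^d\ge N$, then $\lambda=p/q$ and $x_0=q^d$ extend to a solution.
Conversely, in any solution $\lambda$ is a reduced fraction $p/q$ with $q^d\mid x_0$, and $x_0|G(\lambda)|^e\le2C+c_2^e$.
Roth's theorem leaves finitely many such fractions, and each of them bounds $x_0$.
So the system is infeasible for large $N$, and the assumed algorithm finds such an $N$.
All the fractions sought in $\Lambda$ then have $q^d<N$. Those outside $\Lambda$ satisfy $q^{-\mu}\ge\operatorname{dist}(\xi,\R\setminus\Lambda)$, which also bounds $q$.
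\end{proof}

\subsection{The possible optimal values}
A real number $\xi$ is \emph{lower semicomputable} if the rationals below $\xi$ are recursively enumerable, and \emph{upper semicomputable} if $-\xi$ is lower semicomputable.

\begin{theorem}\label{thm:values}
The finite values of $\inf_\Lambda f$ over all instances of~\ref{prob} are exactly the upper semicomputable reals.
The finite values of $\sup_\Lambda f$ are exactly the lower semicomputable reals.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:re} shows that the values are semicomputable as stated.
For the converse, we can add a rational constant to the objective. So it suffices to realize $-\xi$ and $\xi$, respectively, for a lower semicomputable $\xi\in(0,1)$.

By Lemma~\ref{lem:mrdp}, there is a quadratic condition $\Phi$, with auxiliary unknowns $a_5,\dots,a_k$, that expresses
\[
a_2\ge1,\qquad a_1/a_2<\xi,\qquad a_4=B-1,\qquad a_2a_3\le a_1(a_4+1).
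\]
Its solutions satisfy $a_3/B<\xi$.
Extend $\Read$ by $u_0=a_3$, by $\Mul(u_j,u_{j+1})$ for $0\le j<h$, and by a continuous variable $v=Tu_{h-1}-u_h\ge0$.
At a regular parameter,
\[
v=\frac{a_3}B\cdot\frac{B^h}\omega\le\frac{a_3}B .
\]
Fix a fraction $a_1/a_2<\xi$ and its auxiliary unknowns, put $a_3=\lfloor Ba_1/a_2\rfloor$, and let $B\to\infty$.
By~\eqref{eq:omega}, the value of $v$ at the corresponding codes tends to $a_1/a_2$.

Minimizing $-v$ over the extended system of Proposition~\ref{prop:min} therefore gives $\inf f=-\xi$.

For the supremum, attach switches, as in Lemma~\ref{lem:indicator}, to the systems $S_i'$ of Proposition~\ref{prop:max} and to the extended $\Read$. Require at least one switch to be on, and minimize $v$.
Then $f=0$ on $\bigcup_i\Pi(S_i')$.
At all other parameters the extended $\Read$ must be on, and it has a solution satisfying $\Phi$, so $f<\xi$.
At the codes, $f$ takes the values of $v$ found above. Hence $\sup f=\xi$.
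\end{proof}

In particular, there is a single mixed-integer program whose worst-case value $\sum_{N\in H}2^{-N-1}$ is not computable.

\subsection{Equality constraints}
The instances of Section~\ref{sec:main} are hard only near $\lambda=0$.
With more continuous variables, equations alone give undecidability on every interval.

\begin{theorem}\label{thm:eq}
There are fixed $A$, $D$ and $I$, and vectors $\bb_N$ affine in $N$, with the following property.
The set of $\lambda\in\R$ for which $(A+\lambda D)\bx=\bb_N$ has a solution $\bx\in\R^n$ with $x_j\in\Z$ for $j\in I$ is dense in $\R$ if $N\in H$, and empty otherwise.
\end{theorem}

\begin{proof}
Take quadratic equations in $\ba\in\Z^k$ that are solvable with $a_1=N$ exactly when $N\in H$.
With two more integer variables $g_0,g_1$, put
\[
g(t)=t^{k+2}+2\sum_{i=1}^ka_it^{i+1}+2g_1t+(4g_0+2).
\]
For $1\le j\le k$, let $y^{(j)}(t)=a_jt^{k+2}+\sum_{i=0}^{k+1}y_i^{(j)}t^i$, with integer variables $y_i^{(j)}$.
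Impose $g(\lambda)=0$ and $y^{(j)}(\lambda)=0$.
Horner's scheme, with one continuous variable per step, writes these conditions as equations of the required form.
Add $a_1=N$ and the quadratic equations, with $a_ia_j$ replaced by $y^{(j)}_{i+1}/2$.

In any solution, $g$ is irreducible by Eisenstein's criterion at $2$, so it is the minimal polynomial of $\lambda$.
The polynomial $y^{(j)}-a_jg$ has smaller degree and vanishes at $\lambda$, so it is zero.
Thus $y^{(j)}_{i+1}=2a_ia_j$, and $N\in H$.

Conversely, let $\ba$ solve the quadratic equations with $a_1=N$, and let $\lambda'<u/v<\lambda''$ with integers $u$ and $v>0$.
Take $g_1=2vM$ and $g_0=-uM$.
Then $g$ is a fixed polynomial plus $4M(vt-u)$, so it has a root in $(\lambda',\lambda'')$ for large $M$.
This root and $y^{(j)}=a_jg$ give a solution.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
One real parameter in the constraint matrix is enough to make best-case and worst-case analysis of mixed-integer programs undecidable.
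Any exact method, whether it derives valid bounds or branches on $\lambda$, must therefore restrict its input, for instance to bounded integer variables.
On tame pure programs the two problems differ: the minimum is decidable and the maximum is not.
This is the same direction as the asymmetry observed experimentally in~\cite{BCLL}, although the cause here is arithmetic.

We have not settled \ref{Dmin} for pure instances that are not tame.
By Theorem~\ref{thm:roth}, a positive answer would include an effective form of Roth's theorem.
The complexity of the decidable case is also open, as is the smallest rank of $D$ for which either problem is undecidable.

\begin{appendices}
\section{Auxiliary results}\label{app}

\begin{lemma}[Davis, Putnam, Robinson, Matiyasevich; see~\cite{Mat}]\label{lem:mrdp}
For every recursively enumerable $E\subseteq\N^j$, there is a finite set of equations of degree at most two with integer coefficients whose solution set in some $\N^k$ projects onto $E$.
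The same holds with $\Z^k$ in place of $\N^k$.
\end{lemma}

\begin{proof}
The cited theorem gives one polynomial equation over $\N$.
Introducing an unknown for each intermediate product lowers the degree to two.
Over $\Z$, write each unknown as a sum of four squares.
\end{proof}

\begin{lemma}\label{lem:flat}
If a convex set $C\subseteq\R^n$ has an interior point and no integer point, then some nonzero integer linear function is bounded on $C$.
\end{lemma}

\begin{proof}
By Khinchine's flatness theorem (see~\cite{KL}), a compact convex body without integer points has width at most a constant $\phi(n)$ in some nonzero integer direction.
Take an increasing sequence of compact convex bodies in $C$ that contain a fixed ball and whose union is dense in $C$.
Only finitely many integer vectors give width at most $\phi(n)$ on the ball. So one of them works for the whole sequence.
\end{proof}

\begin{lemma}\label{lem:dec}
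The following statements hold.
\begin{enumerate}[label=(\alph*)]
\item \emph{(Tarski~\cite{Tarski})} The first-order theory of the ordered field $\R$ has effective quantifier elimination and is decidable.
\item \emph{(Khachiyan and Porkolab~\cite{KP})} It is decidable whether a convex subset of $\R^n$, given by a first-order formula with integer coefficients, contains an integer point.
\item \emph{(Mansutti and Starchak~\cite{MS})} It is decidable whether a system of linear inequalities with coefficients in $\Z[t]$ has an integer solution for some $t\in\Z$.
\item \emph{(Ax and Kochen~\cite{AK})} For each prime $\ell$, the first-order theory of the valued field $\Q_\ell$ is decidable, by a procedure that is uniform in $\ell$.
\end{enumerate}
\end{lemma}
\end{appendices}

\begin{thebibliography}{99}
\small
\bibitem{AK} J.~Ax and S.~Kochen. Diophantine problems over local fields II: a complete set of axioms for $p$-adic number theory. \emph{Amer. J. Math.} 87, 1965.
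\bibitem{BGNW} T.~Bogart, J.~Goodrick, D.~Nguyen and K.~Woods. Parametric Presburger arithmetic: complexity of counting and quantifier elimination. \emph{Math. Logic Quart.} 65, 2019.
\bibitem{BGW} T.~Bogart, J.~Goodrick and K.~Woods. Parametric Presburger arithmetic: logic, combinatorics, and quasi-polynomial behavior. \emph{Discrete Analysis}, 2017.
\bibitem{BCLL} L.~Boveroux, M.~Carvalho, A.~Lodi and Q.~Louveaux. On the complexity of linear programs with parametric constraint matrices. arXiv:2610.20422, 2026.
\bibitem{CW} D.~Calegari and A.~Walker. Integer hulls of linear polyhedra and scl in families. \emph{Trans. Amer. Math. Soc.} 365, 2013.
\bibitem{CLS} S.~Chen, N.~Li and S.~V. Sam. Generalized Ehrhart polynomials. \emph{Trans. Amer. Math. Soc.} 364, 2012.
\bibitem{ES} F.~Eisenbrand and G.~Shmonin. Parametric integer programming in fixed dimension. \emph{Math. Oper. Res.} 33, 2008.
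\bibitem{Forney} G.~D. Forney. Minimal bases of rational vector spaces, with applications to multivariable linear systems. \emph{SIAM J. Control} 13, 1975.
\bibitem{HNP} P.~Hieronymi, D.~Nguyen and I.~Pak. Presburger arithmetic with algebraic scalar multiplications. \emph{Log. Methods Comput. Sci.} 17, 2021.
\bibitem{Istace} B.~Istace, G.~Derval, B.~Miftari and Q.~Louveaux. Analyzing changes in optimal variables in linear programming with uncertain parameters. arXiv:2606.18830, 2026.
\bibitem{Jeroslow} R.~G. Jeroslow. There cannot be any algorithm for integer programming with quadratic constraints. \emph{Oper. Res.} 21, 1973.
\bibitem{Kannan} R.~Kannan. Test sets for integer programs, $\forall\exists$ sentences. In \emph{Polyhedral Combinatorics}, DIMACS Series 1, 1990.
\bibitem{KL} R.~Kannan and L.~Lov\'asz. Covering minima and lattice-point-free convex bodies. \emph{Ann. of Math.} 128, 1988.
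\bibitem{KP} L.~Khachiyan and L.~Porkolab. Integer optimization on convex semialgebraic sets. \emph{Discrete Comput. Geom.} 23, 2000.
\bibitem{Lenstra} H.~W. Lenstra. Integer programming with a fixed number of variables. \emph{Math. Oper. Res.} 8, 1983.
\bibitem{MS} A.~Mansutti and M.~R. Starchak. One-parametric Presburger arithmetic has quantifier elimination. In \emph{Proc. MFCS}, 2025.
\bibitem{Mat} Yu.~V. Matiyasevich. \emph{Hilbert's Tenth Problem}. MIT Press, 1993.
\bibitem{Richardson} D.~Richardson. Some undecidable problems involving elementary functions of a real variable. \emph{J. Symbolic Logic} 33, 1968.
\bibitem{Roth} K.~F. Roth. Rational approximations to algebraic numbers. \emph{Mathematika} 2, 1955.
\bibitem{SC} N.~Sugishita and M.~Carvalho. On the computational complexity of bilevel integer linear programming. arXiv:2607.15369, 2026.
\bibitem{Tarski} A.~Tarski. \emph{A Decision Method for Elementary Algebra and Geometry}. University of California Press, 1951.
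\end{thebibliography}
\end{document}
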